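# Diameter of the Base Abstraction: A Short Proof of the Superlinear Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisenbrand, Hähnle and Rothvoß showed that their base abstraction of polyhedra admits diameter $\Omega(n^{3/2})$ with $n$ symbols in dimension $\lfloor\sqrt n/2\rfloor$. We give a short, explicit proof of this theorem, with the same constant. A coloring rule borrowed in part from a card trick replaces Hall's theorem, and a one-line labeling replaces the stack of bridges and meshes.

**Categories and Subject Descriptors:** G.2.1 [**Discrete Mathematics**]: Combinatorics

**General Terms:** Theory

**Keywords:** base abstraction, covering designs, diameter, Hirsch conjecture

## 1. INTRODUCTION

How much geometry is needed to bound the diameter of a polyhedron? The quasi-polynomial bound of Kalai and Kleitman [5] needs very little. Eisenbrand, Hähnle and Rothvoß [4] showed that it follows from the connectedness of faces alone. They also showed that this property cannot yield a bound that is linear in the number of facets. The present note simplifies the proof of the second statement.

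Write $[n]=\{1,\dots,n\}$. The *base abstraction* $\mathcal B_{d,n}$ of [4] consists of the graphs whose vertices are $d$-element subsets of $[n]$ and which have the following property.

i) Any two vertices $u,v$ are joined by a path on which every vertex contains $u\cap v$.

The elements of $[n]$ are the *symbols*, $d$ is the *dimension*, and $D(d,n)$ is the maximum diameter of a graph in $\mathcal B_{d,n}$. The graph of a simple $d$-polyhedron with $n$ facets belongs to this class if each vertex is identified with the set of facets through it.

The main theorem of [4] (Theorem 5 there) states that
$$D(\lfloor\sqrt n/2\rfloor,\,n)=\Omega(n^{3/2}).$$
We prove it in the form
$$D(d,n)\ \ge\ (d+1)\bigl(\lfloor n/2\rfloor-d^2+1\bigr)-1\qquad (d\ge1,\ n\ge 2d^2),$$
which is also the count reached in [4] for even $n$. The proof is self-contained and uses only arithmetic modulo an integer.

### Related work

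The proof in [4] has three stages. First, sets are sorted into buckets by their sum modulo the size of the ground set. Some buckets are held in reserve, and Hall's theorem distributes their members so as to turn the others into covering designs. Second, the designs are assembled into *bridges* and, by a product construction on two halves of the ground set, into *meshes*. Third, these components are stacked, and connectivity is checked for subsets of every size and type.

The journal version, written with Razborov [3], keeps the meshes and obtains the designs from the Lovász Local Lemma. This gives $\Omega(n^2/\log n)$ for $d=n/4$. For $d=\lfloor\sqrt n/2\rfloor$, however, the random designs give only order $n^{3/2}/\log n$. Bogart and Kim [2] start from that construction and enforce further properties of polytopes. For *multisets* there is a very simple example, due to the Polymath 3 project: label each multiset by its sum [7, Example 3.8]. Its conversion to sets multiplies the number of symbols by $d$ [7, Theorem 3.16], and so gives only a linear bound.

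From [4] we keep the modular sums, the reserved residues, the two halves, and the passage from layers to a graph. We make two changes.

- The matching is replaced by a formula. Its key ingredient is the way the hidden card is chosen in the 124-card version of Fitch Cheney's trick, as described by Kleber [6]: the sum of a hand indicates the position of the hidden card in that hand.
- One coloring serves both halves at once, and every $d$-set is a vertex. No products are needed, and only sets of size $d-1$ have to be checked. A similar exchange of single symbols is used for an upper bound in [7, Proposition 3.10].

## 2. BASE ABSTRACTION AND LABELINGS

We obtain graphs in $\mathcal B_{d,n}$ by giving each $d$-set an integer label.

**LEMMA 1.** *Let $1\le d\le n$ and $f:\binom{[n]}{d}\to\mathbb Z$. Suppose that for every $(d-1)$-set $w\subseteq[n]$, the labels of the $d$-sets containing $w$ form an interval of integers. Then $D(d,n)\ge\max f-\min f$.*

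PROOF. Take all $d$-subsets of $[n]$ as vertices, and join two of them if their labels differ by at most one. Suppose that $u$ and $v$ share $d-1$ symbols. Then each integer between $f(u)$ and $f(v)$ is the label of a vertex containing $u\cap v$, so i) holds for this pair.

For arbitrary $u$ and $v$, exchange the symbols of $u\setminus v$ for those of $v\setminus u$ one at a time. Consecutive sets share $d-1$ symbols, including all of $u\cap v$. Concatenating the paths between them shows that i) holds for $u$ and $v$.

The graph thus belongs to $\mathcal B_{d,n}$. Its diameter is at least $\max f-\min f$, because an edge changes the label by at most one. $\square$

## 3. A LOWER BOUND ON THE DIAMETER

We first color the $d$-sets so that every $(d-1)$-set can be completed to a set of any desired color. The labeling is then read off from the coloring.

### 3.1 Explicit disjoint coverings

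Suppose that we color each set by its sum modulo some number $p$. To complete a $(d-1)$-set $w$ to a given color, we solve a congruence for the missing symbol. This fails only if the solution already lies in $w$, so that we would have to use an element twice. We therefore reserve some residues as instructions of the form "discard element number $i$, and count element number $j$ of the rest twice".

The elements of a finite set $u$ of integers are written $u_0<u_1<\cdots$, and $a\bmod p$ denotes the remainder in $\{0,\dots,p-1\}$.

**THEOREM 1.** *Let $d\ge1$, $m\ge d^2$ and $q=m-d^2+1$. There is a coloring $c$ of the $d$-sets of positive integers with colors $0,\dots,q-1$ that has the following property. For every $(d-1)$-set $w$ of positive integers, every color $k$, and every interval $I$ of $m$ consecutive positive integers, some $x\in I\setminus w$ satisfies $c(w\cup\{x\})=k$.*

PROOF. Put $p=q+d(d-1)=m-d+1$ and $\sigma(u)=\bigl(\sum_{a\in u}a\bigr)\bmod p$. Each of the residues $q,\dots,p-1$ has a unique representation $q+jd+i$ with $0\le i\le d-1$ and $0\le j\le d-2$. Color a $d$-set $u$ as follows.

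a) If $\sigma(u)<q$, let $c(u)=\sigma(u)$.

b) If $\sigma(u)=q+jd+i$, put $v=u\setminus\{u_i\}$ and let $c(u)=\min\{(\sigma(v)+v_j)\bmod p,\ q-1\}$.

Let $w$, $k$ and $I$ be given, and let $J$ consist of the first $p$ elements of $I$. Choose $z\in J$ with $\sigma(w)+z\equiv k\pmod p$. If $z\notin w$, then $x=z$ works by rule a).

Otherwise $z=w_j$ for some $0\le j\le d-2$. Choose $y\in J$ with $\sigma(w)+y\equiv q+jd\pmod p$, and let

> $x$ be the $y$-th smallest positive integer outside $w$.

If exactly $i$ elements of $w$ are smaller than $x$, then $x=y+i$. Since $0\le i\le d-1$ and $|I|=p+d-1$, we have $x\in I\setminus w$. The set $u=w\cup\{x\}$ satisfies $u_i=x$ and $\sigma(u)=q+jd+i$. Hence rule b) applies with $v=w$. As $\sigma(w)+w_j\equiv k\pmod p$, it gives $c(u)=k$. $\square$

For example, if $d=2$ and $m=6$, then $q=3$ and $p=5$, and the pairs from $[6]$ are colored as follows. In each row, every symbol occurs.

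| Color | Rule a) | Rule b) |
|---|---|---|
| 0 | $\{1,4\},\{2,3\},\{4,6\}$ | $\{3,5\}$ |
| 1 | $\{1,5\},\{2,4\},\{5,6\}$ | $\{3,6\}$ |
| 2 | $\{1,6\},\{2,5\},\{3,4\}$ | $\{1,2\},\{1,3\},\{2,6\},\{4,5\}$ |

*Remark 1.* Restricted to subsets of $[m]$, the color classes are $m-d^2+1$ disjoint $(m,d,d-1)$-covering designs. This is exactly the number that [4, Theorem 3] obtains from Hall's theorem.

### 3.2 The labeling

The main theorem now follows by ordering the $d$-sets first by the number of their symbols in the upper half of $[n]$, and then by color.

**THEOREM 2.** *If $d\ge1$ and $n\ge2d^2$, then*
$$D(d,n)\ge(d+1)\bigl(\lfloor n/2\rfloor-d^2+1\bigr)-1.$$
*In particular, $D(\lfloor\sqrt n/2\rfloor,n)>n^{3/2}/8-1$ for all $n\ge4$.*

PROOF. Take $q$ and $c$ from Theorem 1 with $m=\lfloor n/2\rfloor$. Let $A=[m]$ and $B=[n]\setminus A$, and label each $d$-subset of $[n]$ by
$$f(u)=q\,|u\cap B|+c(u).$$
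Consider a $(d-1)$-set $w\subseteq[n]$ with $|w\cap B|=b$. Both $A$ and $B$ contain $m$ consecutive integers. By Theorem 1, adding a symbol of $A$ to $w$ produces exactly the labels $qb,\dots,q(b+1)-1$, and adding a symbol of $B$ produces exactly the labels $q(b+1),\dots,q(b+2)-1$. Together these form an interval, so Lemma 1 applies.

Taking $w\subseteq A$ shows that the label $0$ occurs. Taking $w\subseteq B$ shows that the label $q(d+1)-1$ occurs. This proves the first claim.

For $d=\lfloor\sqrt n/2\rfloor$ we have $d^2\le n/4$, hence $q>n/4$. Also $d+1>\sqrt n/2$, and the second claim follows. $\square$

## 4. FINAL REMARKS

The proof of Theorem 2 uses only that every $(d-1)$-set can be completed to every color in both halves. It therefore also removes the meshes from the almost quadratic bound of [3].

To see this, let $n=4d$ be large and $q=\lfloor d/(4\ln n)\rfloor$. As in [3], color the $d$-sets independently and uniformly with $q$ colors. Call a $(d-1)$-set $w$ *bad* if some color cannot be reached from it in one of the halves. Each half has more than $d$ symbols outside $w$, so $w$ is bad with probability at most $2qe^{-d/q}\le n^{-3}$. This event is mutually independent of the events for all $w'$ that lie in no common $d$-set with $w$, which leaves fewer than $n^2$ other events.

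The Local Lemma [1, Corollary 5.1.2] states that finitely many events of probability at most $\rho$, each mutually independent of all but at most $\Delta$ of the others, can all be avoided if $e\rho(\Delta+1)\le1$. Here $e\cdot n^{-3}\cdot n^2\le 1$, so some coloring has no bad set. The same labeling $f$ then gives $D(d,4d)\ge(d+1)q-1=\Omega(n^2/\log n)$.

Our graphs, like those of [4], may have edges between sets that share fewer than $d-1$ symbols. The lower bounds concern the abstraction only and imply none for polyhedra.

## 5. REFERENCES

[1] Noga Alon and Joel H. Spencer. *The Probabilistic Method.* Wiley, 3rd edition, 2008.

[2] Tristram C. Bogart and Edward D. Kim. Superlinear subset partition graphs with dimension reduction, strong adjacency, and endpoint count. arXiv:1409.7133, 2014.

[3] Friedrich Eisenbrand, Nicolai Hähnle, Alexander Razborov, and Thomas Rothvoß. Diameter of polyhedra: limits of abstraction. *Mathematics of Operations Research*, 35(4):786–794, 2010.

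[4] Friedrich Eisenbrand, Nicolai Hähnle, and Thomas Rothvoß. Diameter of polyhedra: limits of abstraction. In *Proceedings of the 25th Annual Symposium on Computational Geometry*. ACM, 2009.

[5] Gil Kalai and Daniel J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society*, 26:315–316, 1992.

[6] Michael Kleber. The best card trick. *The Mathematical Intelligencer*, 24(1):9–11, 2002.

[7] Francisco Santos. Recent progress on the combinatorial diameter of polytopes and simplicial complexes. *TOP*, 21(3):426–460, 2013. arXiv:1307.5900.
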